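# A Short Proof of Local Exponential Convergence for Event-Based Rigid Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorems of Sun, Liu, Huang, Yu and Anderson for event-based formation control. The agents are single integrators that start near a minimally and infinitesimally rigid target. We first reduce the centralized, distributed and modified distributed triggering rules to one scalar differential inequality. This inequality gives exponential decay of the distance errors and keeps the trajectory near the target. We then exclude Zeno behavior for the centralized and modified rules by a Lipschitz estimate. For the unmodified distributed rule, where events may accumulate, convergence holds along every continuation that respects the triggering inequality.

## I. Introduction

Distance-based formation control steers a group of agents to a prescribed shape without a common coordinate frame [1]. The standard controller follows the negative gradient of the sum of squared distance errors [2]. In an event-based implementation, each input is held constant until its sampling error reaches a threshold. The threshold may be proportional to the state [3] or may decay with time [4].

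Sun, Liu, Huang, Yu and Anderson [5] proposed three such rules for minimally and infinitesimally rigid formations: a centralized rule, a distributed rule, and a distributed rule modified by a decaying term. Their main results, Theorems 1, 3 and 5 of [5], assert local exponential convergence under each rule. Theorem 5 also excludes Zeno behavior, and Theorems 2 and 4 concern the event times of the first two rules. The proofs treat the rules one at a time. They rely on the existence of a self-contained distance error system, which Mou et al. [6] construct by factoring out rigid motions and applying the inverse function theorem. The event times are estimated by differentiating norms of sampling errors, or quotients of such norms.

Among later works, Psomiadis and Tsiotras [7] prove local asymptotic convergence for a different distributed rule and leave Zeno exclusion open. Choopojcharoen et al. [8] use gradient dominance near a rigid target to analyze a periodically sampled controller. We know of no later proof of the theorems of [5].

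In this paper we prove these theorems together, under the same rigidity and closeness hypotheses and with at least the same rates. The argument has three parts.

1. All three rules imply one linear differential inequality for the norm of the distance error. It also bounds the length of the path, so the trajectory stays in a ball on which rigidity persists. No error system is needed.
2. The decaying term may be large at first. However, a formation that starts close enough to the target triggers no event until that term has become small.
3. Between two events the gradient must change by the threshold, and it is a Lipschitz function of position. This gives the bounds on event times.

The Lyapunov computation in part 1 is essentially that of [5]. Confining a trajectory through its length is a classical idea of Polyak [9] and Łojasiewicz [10]. See [11] for gradient-like curves and [12] for nonlinear least squares. Part 3 follows the usual comparison of error growth with a threshold [3], [4], and uses a triangle inequality that appears in [5] and [13]. Our contribution is the common reduction, part 2, and the resulting short proof. We also correct one constant in [5, Theorem 2].

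Section II fixes the setting. Section III proves convergence, Section IV treats the event times, and Section V concludes.

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $DF$ is the Jacobian of a map $F$. Along a trajectory we abbreviate $F(p(t))$ to $F(t)$.

### B. Basic concepts on graphs and rigidity

Consider an undirected graph with $n$ vertices, $m$ edges, neighbor sets $\mathcal N_i$ and incidence matrix $H\in\mathbb R^{m\times n}$. Agent $i$ has position $p_i\in\mathbb R^d$, $d\in\{2,3\}$, and $p\in\mathbb R^{dn}$ stacks the positions. The edge $k=k_{ij}$ has desired length $d_k$ and error $e_k(p)=\|p_i-p_j\|^2-d_k^2$. The rigidity matrix is $R=\frac12De$, and the gradient of $\frac14\|e\|^2$ is

$$g=R^Te,\qquad\text{with blocks}\quad g_i=\sum_{j\in\mathcal N_i}e_{k_{ij}}\,(p_i-p_j).\tag{1}$$

Throughout, the target $p^*$ is *minimally and infinitesimally rigid*. This means $e(p^*)=0$ and $\operatorname{rank}R(p^*)=m=dn-d(d+1)/2$. The rows of $R(p^*)$ are then independent, so the least eigenvalue $\lambda^*$ of $R(p^*)R(p^*)^T$ is positive.

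Fix $\lambda\in(0,\lambda^*)$. By continuity, $RR^T\succeq\lambda I$ on a closed ball $B$ of radius $r>0$ about $p^*$. Let $L$ bound $\|De\|$ and $\|Dg\|$ on $B$. Then $e$ and $g$ are $L$-Lipschitz on $B$ and vanish at $p^*$, and

$$\sqrt\lambda\,\|e\|\le\|g\|\le\tfrac L2\|e\|\qquad\text{on }B.\tag{2}$$

This is the only consequence of rigidity used in the proofs.

### C. Problem statement

Agent $i$ samples $g_i$ at its event times $0=t_0^i,t_1^i,\dots$ and applies

$$\dot p_i(t)=-g_i(t_h^i),\qquad t\in[t_h^i,t_{h+1}^i).\tag{3}$$

In terms of the sampling errors $\delta_i(t)=g_i(t_h^i)-g_i(t)$, the system reads

$$\dot p=-g-\delta.\tag{4}$$

Let $\gamma,\gamma_i,a_i\in(0,1)$ and $v_i,\theta_i>0$ be arbitrary, and put

$$\sigma_i=\sqrt{\gamma_ia_i(2-a_i)}\in(0,1),\qquad \eta_i(t)=\sqrt{2a_iv_i}\,\exp(-\theta_it/2).$$

The centralized, distributed and modified rules of [5] maintain, respectively,

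$$\|\delta\|\le\gamma\|g\|,\tag{C}$$

$$\|\delta_i\|\le\sigma_i\|g_i\|,\tag{D}$$

$$\|\delta_i\|^2\le\sigma_i^2\|g_i\|^2+\eta_i(t)^2.\tag{M}$$

An event occurs when equality is reached. Under (C) all agents then resample, and under (D) or (M) only agent $i$ does. We discard the case $e(0)=0$, in which nothing moves.

These rules determine a piecewise linear solution up to the first time, if any, at which events accumulate. Under (D) such a time may exist [5, Remark 4]. Beyond it we admit as a solution *any* locally absolutely continuous continuation for which $\delta:=-\dot p-g$ satisfies (D) almost everywhere. This inequality is also what the convergence proof in [5] uses. Statements about derivatives below hold almost everywhere.

**Problem.** Show that, under each rule, a formation starting near $p^*$ reaches the desired distances exponentially fast, and decide when Zeno behavior is excluded.

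## III. Event-Based Control: Exponential Convergence

### A. An estimate common to the three rules

Square (D) and sum over the agents, or sum (M) directly. We see that each of the three rules implies

$$\|\delta\|\le\sigma\|g\|+\eta(t),\qquad \eta(t)=\eta_0\exp(-\omega t),\qquad \sigma<1,\tag{5}$$

with the following constants.

| Rule | $\sigma$ | $\eta_0$ | $\omega$ |
|---|---|---|---|
| (C) | $\gamma$ | $0$ | any large number |
| (D) | $\max_i\sigma_i$ | $0$ | any large number |
| (M) | $\max_i\sigma_i$ | $(\sum_i2a_iv_i)^{1/2}$ | $\frac12\min_i\theta_i$ |

Define

$$\kappa=2(1-\sigma)\lambda,\qquad \beta=\min\{\kappa,\omega\},\qquad K=L/|\kappa-\omega|.$$

Under (C) and (D) we take $\omega>\kappa$, so that $\beta=\kappa$. Under (M) we may assume $\kappa\ne\omega$, by choosing $\lambda$ slightly larger if necessary.

**Lemma 1.** *Let $A(s)=\|p(s)-p^*\|+\eta(s)$ and $C=\max\{L^2,LK+1\}$. For $t\ge s$, as long as the solution has stayed in $B$ since time $s$,*

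$$\|e(t)\|\le\big(\|e(s)\|+K\eta(s)\big)\exp(-\beta(t-s)),\tag{6}$$

$$\|\dot p(t)\|\le C\,A(s)\exp(-\beta(t-s)).\tag{7}$$

*Proof.* We have $e^T\dot e=2g^T\dot p$. Where $e\neq0$, equations (4), (5) and (2) give

$$\frac{d}{dt}\|e\|=\frac{2g^T\dot p}{\|e\|}\le\frac{-2(1-\sigma)\|g\|^2+2\eta\|g\|}{\|e\|}\le-\kappa\|e\|+L\eta.\tag{8}$$

Where $e=0$, the function $\|e\|$ has a minimum. Its derivative is then zero if it exists, so the final bound still holds. Integrating,

$$\|e(t)\|\le\|e(s)\|\exp(-\kappa(t-s))+L\eta(s)\,\frac{\exp(-\omega(t-s))-\exp(-\kappa(t-s))}{\kappa-\omega},$$

which implies (6). The same three equations give

$$\|\dot p\|\le2\|g\|+\eta\le L\|e\|+\eta.\tag{9}$$

Inserting (6) and $\|e(s)\|\le L\|p(s)-p^*\|$ into (9) yields (7). ∎

### B. The main result

**Theorem 1.** *Let $p^*$ be minimally and infinitesimally rigid, and use (3) with any of the rules (C), (D), (M). There are $\varepsilon,c>0$, depending on the target, on $B$ and $\lambda$, and on the parameters of the rule, with the following property. Every solution with $\|p(0)-p^*\|<\varepsilon$ stays in $B$ and satisfies*

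$$\|e(t)\|\le\big(\|e(0)\|+K\eta_0\big)\exp(-\beta t),\qquad\|\dot p(t)\|\le c\exp(-\beta t)\tag{10}$$

*throughout its interval of definition. If this interval is $[0,\infty)$, then $p(t)$ converges at rate $\beta$ to a point $p_\infty\in B$ with $e(p_\infty)=0$.*

Theorem 2 below shows that under (C) and (M) the interval is always $[0,\infty)$.

*Proof.* *Step 1: confinement.* Put $\varepsilon_0=r/(1+C/\beta)$, and suppose that $A(s)<\varepsilon_0$ at some time $s$. As long as the solution then stays in $B$, integrating (7) gives

$$\|p(t)-p^*\|\le(1+C/\beta)A(s)<r.$$

So it never reaches the boundary of $B$ after time $s$. Under (C) and (D) we have $\eta=0$, and we take $s=0$ and $\varepsilon=\varepsilon_0$.

*Step 2: the start under (M).* Fix $T>0$ with $\eta(T)<\varepsilon_0/2$. Choose $\varepsilon$ so small that

$$(1+LT)\varepsilon<\varepsilon_0/2,\qquad L^2T\varepsilon<\min_i\eta_i(T).$$

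Until the first event after time $0$, the solution is the line $p(0)-t\,g(0)$, and $\|g(0)\|\le L\varepsilon$. For $t\le T$ this line stays within $\varepsilon_0/2$ of $p^*$. Along it, $\|\delta_i(t)\|\le L^2T\varepsilon<\eta_i(t)$. Hence no event occurs in $(0,T]$, and $A(T)<\varepsilon_0$. Step 1 now applies with $s=T$.

In all cases the solution stays in $B$. Lemma 1 with $s=0$ gives (10), with $c=C(\varepsilon+\eta_0)$. On $[0,\infty)$ the speed is integrable, so $p(t)$ has a limit $p_\infty$ with $\|p(t)-p_\infty\|\le(c/\beta)\exp(-\beta t)$. By (10), $e(p_\infty)=0$. ∎

**Remark 1 (rates).** Under (C), the rate $2(1-\gamma)\lambda$ is that of [5]. For the other two rules, the arithmetic–geometric mean inequality gives $\sigma_i\le\frac12\big(a_i+\gamma_i(2-a_i)\big)$. Therefore

$$\kappa\ge2\lambda\min_i\,(1-\gamma_i)\frac{2-a_i}{2},$$

and the right side is the constant obtained in [5].

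**Remark 2 (closeness of shapes).** The closed loop commutes with Euclidean isometries, so the same $\varepsilon$ works for every congruent copy of $p^*$. Also, an infinitesimally rigid framework has a neighborhood in which all frameworks with the same edge lengths are congruent to it [14]. So $p_\infty$ is congruent to $p^*$ when $r$ is small.

In [5], closeness is expressed by a sublevel set $\{\|e\|\le\rho\}$ on which $RR^T\succeq\lambda I$. This formulation is covered too.

- Under (C) and (D), $\frac{d}{dt}\|e\|^2=4g^T\dot p\le0$, so the set is invariant. The matrices $De$ and $Dg$ are bounded on it, since they depend only on the edge vectors. Thus (8) and (9) give convergence at rate $\kappa$ from every point of the set.
- Under (M), apply Theorem 1 at every zero of $e$. The graph is connected, so the set is compact modulo translations. The resulting neighborhoods therefore cover a smaller sublevel set.

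**Remark 3 (the role of Step 2).** Under (M) the error can increase. The proof in [5] uses the eigenvalue bound along the whole trajectory without checking that the trajectory stays where the bound holds. Steps 1 and 2 supply this check, with no smallness condition on $v_i$. The dependence of $\varepsilon$ on the parameters is necessary: for fixed $p(0)$, the first straight segment leaves $B$ when all the $v_i$ are large enough.

## IV. Triggering Behavior Analysis

Consider a solution as in Theorem 1, and let $\alpha=\sup_t\|Dg(p(t))\|\le L$. If $t<t'$ are consecutive events of agent $i$, its sampling error at $t'$, before the reset, has norm

$$\Delta_i:=\|g_i(t)-g_i(t')\|\le\alpha\int_t^{t'}\|\dot p\|.\tag{11}$$

Under (D) we have $\Delta_i=\sigma_i\|g_i(t')\|$, so the triangle inequality gives $\|g_i(t)\|\le(1+\sigma_i)\|g_i(t')\|$. A nonzero sample is thus followed by a nonzero sample, and

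$$\frac{\sigma_i}{1+\sigma_i}\|g_i(t)\|\le\alpha\int_t^{t'}\|\dot p\|.\tag{12}$$

The same statements hold under (C), with $g$ and $\gamma$ in place of $g_i$ and $\sigma_i$.

### A. Exclusion of Zeno behavior

**Theorem 2.** *Under the hypotheses of Theorem 1, let $t<t'$ be consecutive events of an agent.*

1. *Under (C), $t'-t\ge\dfrac{\gamma}{\alpha(1+\gamma)}$, and $\alpha\le\|H\|^2\|e(0)\|+2\sup_s\|R(s)\|^2$.*
2. *Under (M), $t'-t\ge\eta_i(t')/(Lc)$ for agent $i$.*

*In both cases each bounded time interval contains finitely many events, and the solution is defined on $[0,\infty)$.*

*Proof.* 1) By (2), $g(0)\ne0$, so all samples are nonzero. Hence (C) is strict just after each event. The speed on $[t,t')$ equals $\|g(t)\|$, and dividing (12) by it gives the bound on $t'-t$. To bound $\alpha$, put $\bar H=H\otimes I_d$ and differentiate (1):

$$Dg=\bar H^T(\operatorname{diag}(e)\otimes I_d)\bar H+2R^TR.$$

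Then use $\|e(s)\|\le\|e(0)\|$, which follows from (10).

2) Since $\eta_i>0$, (M) is strict just after each event. At the next event, (11) and (10) give $\eta_i(t')\le\Delta_i\le Lc\,(t'-t)$.

On a bounded interval both lower bounds stay away from zero, so events cannot accumulate. ∎

**Remark 4 (a constant in [5]).** Theorem 2 of [5] is printed with $\alpha=\sqrt d\,\|H\|^2\|e(0)\|+\sqrt2\,\bar\lambda_{\max}$, where $\bar\lambda_{\max}$ is the maximum of $\|R\|^2$ on the sublevel set. Its proof produces the coefficient $2$ in place of $\sqrt2$. With that correction, the statement follows from part 1.

The coefficient $2$ cannot be lowered. Take two agents in the plane at distance $y$, and let $\phi(y)=y(y^2-d_1^2)$. Then $\dot y=-2\phi(y(0))$ until the first event, which occurs when $\phi(y)=\phi(y(0))/(1+\gamma)$. By the mean value theorem, as $y(0)\to d_1$ the time of this event tends to $\gamma/\big(2\phi'(d_1)(1+\gamma)\big)$. Finally, $\phi'(d_1)=2d_1^2=\|R(p^*)\|^2$.

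### B. The unmodified distributed rule

The same estimate gives the two assertions of [5, Theorem 4]. We read the first, that some agent is free of Zeno behavior, as referring to the solution up to the first accumulation of events.

**Theorem 3.** *Under the hypotheses of Theorem 1, use rule (D).*

1. *The events of all agents cannot accumulate at the same finite time. In particular, if there is a first accumulation time, some agent triggers only finitely often before it.*
2. *If $\|g_i\|^2\ge\mu\|e\|^2$ along the solution for all $i$ and some $\mu>0$, then the inter-event times of agent $i$ are at least $\sigma_i\sqrt\mu/\big(L^2(1+\sigma_i)\big)$.*

*Proof.* By (9), $\|\dot e\|\le L\|\dot p\|\le L^2\|e\|$. Hence

$$\|e(t)\|\ge\|e(0)\|\exp(-L^2t)>0.\tag{13}$$

1) Suppose $t_h^i\to t_\infty<\infty$. The speed is bounded, so $p$ has a limit at $t_\infty$ and the right side of (12) tends to zero. Thus $g_i$ vanishes at that limit. If this held for every $i$, then (2) would give $e=0$ there, contradicting (13).

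2) By (8), $\|e\|$ is nonincreasing. So on $[t,t']$ we have $\|\dot p\|\le L\|e(t)\|\le L\|g_i(t)\|/\sqrt\mu$. Insert this into (12) and divide by $\|g_i(t)\|$, which is nonzero by (13) and the hypothesis. ∎

## V. Conclusions

We have derived the local exponential convergence of the three event-based controllers of [5], for minimally and infinitesimally rigid targets, from the single inequality (8). The resulting bound on the speed confines the trajectory and makes the positions converge. Combined with the Lipschitz estimate (11), it also excludes Zeno behavior for the centralized and modified rules. For the unmodified distributed rule, as in [5], Zeno behavior is excluded for all agents only under an additional hypothesis.
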